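# The Limit of Dynamic Model Update: Optimal Rates for Asynchronous Model Mixing on Strongly Convex Non-IID Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Federated Learning (FL) frameworks such as FedASMU mix each uploaded model into the global model, and let a device merge a fresh global model into its own during training. The mixing weights and the time of the merge are learned online. We determine how much any such learning can achieve in the worst case. We consider $m\ge3$ devices with smooth, strongly convex, heterogeneous losses and condition number at least 12. The devices use exact gradients and one common learning rate of at most $1/L$, and each local training contains at most one merge, placed between two local steps.

Let $k$ be the amount by which the smaller of the staleness threshold and the parallelism limit falls short of $m$. After $T$ rounds, the best possible squared distance to the optimum is $\Theta(T^{-2})$ if $k\ge2$, $\Theta(T^{-4})$ if $k=1$, and exponentially small if $k=0$. Without the merge, the case $k=1$ is also $\Theta(T^{-2})$. For $k\ge1$ and large $T$, our bounds match in all problem parameters up to absolute constants. The lower bound holds in dimension $m+1$, even when the weights, time slots and device order are chosen with full knowledge of the losses. The upper bound uses weights fixed in advance and a device order chosen by the server.

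## 1 Introduction

FL trains one model on data held by many devices (McMahan et al. 2017). The devices differ in speed, so an asynchronous server aggregates each upload when it arrives. They also differ in their data, so each upload pulls the global model toward a different minimizer.

FedAsync (Xie, Koyejo, and Gupta 2019) replaces the global model by a convex combination of itself and the upload, with a weight given by a static formula. FedASMU (Liu et al. 2024) makes this update dynamic. Its server adjusts the weights using the loss. Each device also downloads one fresh global model during training and merges it into the local model, with a learned weight and at a learned time slot. To keep uploads recent, the system enforces a staleness threshold and limits the number of devices that train in parallel.

For smooth, strongly convex losses and equal numbers of local epochs, Liu et al. state a bound of order $T^{-1/6}$ on the squared gradient norm after $T$ rounds. It is not clear how far better weights and time slots could improve this. Oracle lower bounds cannot answer the question, because methods that store past gradients converge linearly when gradients are exact. Lower bounds for a particular weight formula do not cover learned weights.

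In this paper, we bound all choices at once, for a common learning rate and exact gradients. The answer is governed by the *deficit* $k$, the number of devices that the two limits prevent from training on the same global model. Our contributions are as follows.

- **A lower bound for every update rule.** We construct one instance on which every sequence of weights, time slots, devices and local step counts has squared error $\Omega(T^{-2})$ when $k\ge2$. When $k=1$, we prove $\Omega(T^{-4})$, and $\Omega(T^{-2})$ without merging (Theorem 1).
- **Matching static rules.** Weights fixed in advance attain these bounds for large $T$, with the same dependence on all parameters (Theorem 2). Thus the fresh global model improves the optimal polynomial rate only when $k=1$.
- **A new bound for data ordering.** Staleness threshold 1 covers incremental gradient descent. In dimension $m+1$ and for sufficiently many epochs, no data order and no step sizes in $[0,1/L]$ improve the worst-case rate of random reshuffling (Corollary 1).

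Section 2 reviews related work, and Section 3 defines the system model. Section 4 states the bounds and the algorithms. Section 5 compares the regimes and discusses the assumptions, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related Work

Most analyses of asynchronous FL concern servers that add gradients or model differences to the global model (Nguyen et al. 2022; Koloskova, Stich, and Jaggi 2022). Unequal participation can be corrected by reweighting (Fraboni et al. 2023; Mahran, Maranjyan, and Richtárik 2026). Other methods keep a state for each device and converge linearly on strongly convex problems (Gürbüzbalaban, Ozdaglar, and Parrilo 2017; Mishchenko et al. 2018). FedASMU makes no such correction: it only forms convex combinations of models and takes local gradient steps.

Lower bounds for delayed and parallel optimization usually restrict the information available to a method (Woodworth et al. 2018; Tyurin and Richtárik 2023). Since they allow stored gradients, they do not detect the obstruction studied here. Wang (2026) characterizes the bias of local updates under full aggregation. Our lower bound applies even with one local step.

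The closest results concern shuffled gradient methods with $m$ components and $E$ epochs. For random reshuffling with a constant step size, Rajput, Gupta, and Papailiopoulos (2020) prove an excess loss of $\Omega(1/(mE^2))$. Yun, Rajput, and Sra (2022) treat minibatch and local variants. For arbitrary permutations, Rajput, Lee, and Papailiopoulos (2022) prove $\Omega(1/(m^3E^2))$. Cha, Lee, and Yun (2023) improve this to $\Omega(L\zeta^2/(\mu^2m^2E^2))$, in the notation of Section 3, for a constant step size and in fixed dimension. This is the strongest bound we know for arbitrary orders and convex components. GraB (Lu, Guo, and De Sa 2022) attains its dependence on $m$ and $E$, up to logarithms and a dimension-dependent factor.

Corollary 1 gains a factor $m$ over that bound in dimension $m+1$, and it allows varying step sizes and orders that are not permutations. Theorem 1 also allows stale models, local steps and merges.

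We use several known ideas. Converting oscillation into drift through a kink in the gradient comes from Rajput, Gupta, and Papailiopoulos (2020). Expanding an asynchronous averaging scheme into the influences of its steps goes back to Tsitsiklis, Bertsekas, and Athans (1986). Our $T^{-2}$ upper bound adapts the analysis of random reshuffling (Mishchenko, Khaled, and Richtárik 2020) and the two-phase step sizes of Stich (2019). The main new ingredient is Lemma 3, which shows that no choice of weights can suppress the oscillation.

## 3 Asynchronous System Architecture

In this section, we state the problem and define the training processes that we compare.

There are $m\ge3$ devices with equally large datasets. The objective is $F=\frac1m\sum_{i=1}^mF_i$, with minimizer $w^*$. The initial model satisfies $\|w_0-w^*\|\le D$.

**Assumption 1** (Smoothness). Each $\nabla F_i$ is $L$-Lipschitz.

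**Assumption 2** (Strong convexity). Each $F_i$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 3** (Bounded heterogeneity). $\|\nabla F_i(w)-\nabla F(w)\|\le\zeta$ for all $i$ and $w$.

A *run* has one learning rate $\eta\in(0,1/L]$, which may depend on $T$. Round $t\in\{0,\dots,T-1\}$ aggregates the result of the following local training.

1. Device $i_t$ starts from the global model of version $o_t\le t$.
2. It takes $K_t\ge1$ steps of the form $w\leftarrow w-\eta\nabla F_{i_t}(w)$.
3. At most once, between two consecutive steps, it may *merge*: $w\leftarrow(1-\beta_t)w+\beta_tw_{g_t}$, where $o_t\le g_t\le t$ and $\beta_t\in[0,1]$.
4. It uploads its final model $\tilde w_t$, and the server sets
$$w_{t+1}=(1-\alpha_t)w_t+\alpha_t\tilde w_t,\qquad\alpha_t\in[0,1].$$

A run obeys two limits, given by positive integers $\tau$ and $\bar m$. The *staleness threshold* requires $t-o_t+1\le\tau$. The *parallelism limit* requires that, for every version $v$, at most $\bar m$ rounds satisfy $o_t\le v\le t$. Discarded uploads do not affect the models and are omitted. The *deficit* is
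$$k=m-\min\{\tau,\bar m,m\}.$$
Let $A(v)=\{i_t:o_t\le v\le t\}$ be the set of devices that are busy at version $v$. The lower bound uses the two limits only through
$$|A(v)|\le m-k\quad\text{for all }v.\tag{1}$$

## 4 Limits of Staleness-aware Model Update

In this section, we first state the lower bound. We then give the server and device updates that attain it.

The *standard case* is $k\ge2$, or $k=1$ with merges forbidden. The *critical case* is $k=1$ with merges allowed. With $\nu=\kappa k/m$, define
$$
\mathcal R_T=\begin{cases}
\dfrac{k\zeta^2}{\mu^2T^2}\min\{\nu,\nu^2\}&\text{in the standard case},\\[2mm]
\dfrac{\kappa^4\zeta^2}{\mu^2m^2T^4}&\text{in the critical case},\\[2mm]
0&\text{if }k=0.
\end{cases}
$$
Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

### 4.1 Lower Bound for Dynamic Model Update

**Theorem 1.** Let $m\ge3$, $k\ge1$, $\kappa\ge12$ and $\zeta,D>0$. There is an instance in $\mathbb R^{m+1}$ that satisfies Assumptions 1–3 and has the following property. Let $T\ge\kappa m$, and in the critical case let also $T\ge\kappa^2/m$. Then, for every run of $T$ rounds and every convex combination $\hat w$ of $w_0,\dots,w_T$,
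$$\|\hat w-w^*\|^2\ge c\min\{D^2,\mathcal R_T\}.$$

The instance depends neither on $T$ nor on the run. The theorem therefore covers every adaptive or randomized rule for choosing the run. By strong convexity, the same bound holds for $2(F(\hat w)-F(w^*))/\mu$ and for $\|\nabla F(\hat w)\|^2/\mu^2$.

The proof has two parts. The instance turns any oscillation of the points where gradients are evaluated into a drift of fixed sign. We then show that such oscillation is unavoidable. Between two well-balanced versions, all devices must contribute about equally. By (1), some of them must start from the unbalanced versions in between.

Taking $\tau=1$, $K_t=1$ and $\eta=1/L$ gives the following consequence.

**Corollary 1.** Let $m\ge3$ and $\kappa\ge12$. There is an instance in $\mathbb R^{m+1}$ satisfying Assumptions 1–3 such that the following holds for all indices $i_t$ and all step sizes $\gamma_t\in[0,1/L]$. After $T=mE$ steps $w_{t+1}=w_t-\gamma_t\nabla F_{i_t}(w_t)$ with $E\ge\kappa$, every convex combination $\hat w$ of the iterates satisfies
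$$F(\hat w)-F(w^*)\ge c\min\Big\{\mu D^2,\frac{L\zeta^2}{\mu^2mE^2}\Big\}.$$

### 4.2 Static Model Update on the Server

We use $\eta=1/L$ and $N=\lfloor T/m\rfloor$ epochs of $m$ rounds. Any remaining rounds have weight zero. Epoch $j=0,\dots,N-1$ uses the parameter $h=h_j$, where
$$\frac1{h_j}=8L+\frac\mu{16}\max\{0,\,j-\lceil N/2\rceil\}.\tag{2}$$
We put $a=hL/m$, so that $ma\le1/8$.

**Algorithm 1** (one epoch from $w$, in the standard case or when $k=0$). Every device takes one local step and does not merge.

1. Order the devices uniformly at random.
2. Send $w$ to the first $m-k$ devices. Give the $l$-th of their uploads the weight $a/(1-(m-k-l)a)$.
3. Trigger the other $k$ devices one at a time on the current global model. Give each upload the weight $a$.

### 4.3 Model Update on Devices

In the critical case, only one device cannot start from $w$. It can use the merge to predict the outcome of the epoch. Near the optimum, this prediction is much closer to $w$ than the intermediate versions are.

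**Algorithm 2** (one epoch from $w$, in the critical case). The $l$-th upload has weight $a/(1-(m-l)a)$ and produces the global model $u_l$.

1. Send $w$ to $m-1$ devices, each of which takes one step.
2. The last device starts from $u_1$ and takes one step.
3. It merges with $u_{m-1}$ using $\beta=1-a$, takes a second step, and uploads.

In both algorithms, the staleness and the number of busy devices are at most $m-k$.

**Theorem 2.** Let Assumptions 1–3 hold, with $m\ge3$ and $T\ge2m$. In any dimension, the applicable algorithm satisfies
$$\mathbb E\|w_T-w^*\|^2\le\kappa D^2e^{-T/(64\kappa m)}+C\,\mathcal R_T.$$

## 5 Evaluation of the Bounds

In this section, we compare the regimes and discuss the scope of the model.

For $k\ge1$ and $\kappa\ge12$, the two theorems match up to an absolute constant for all sufficiently large $T$. Table 1 shows the dependence on $T$. The same exponents hold for the smallest squared gradient norm among the global models.

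| Deficit | Without merging | With one merge |
|---|---|---|
| $k\ge2$ | $\Theta(T^{-2})$ | $\Theta(T^{-2})$ |
| $k=1$ | $\Theta(T^{-2})$ | $\Theta(T^{-4})$ |
| $k=0$ | $e^{-\Omega(T)}$ | $e^{-\Omega(T)}$ |

*Table 1: Optimal worst-case squared distance to the minimizer after $T$ rounds.*

Relaxing the limits helps only when both approach $m$. Raising $\min\{\tau,\bar m\}$ from 1 to $m/2$ changes $\mathcal R_T$ by a constant factor. In the standard case, $\mathcal R_T$ is proportional to $k^2$ for $k\ge m/\kappa$ and to $k^3$ below that. The experiments of Liu et al. use $m=100$, $\tau=99$ and $\bar m=10$, which gives $k=90$. Their staleness threshold alone would give the critical case.

Some restriction on local training is necessary. If a device may return a model unchanged, for example by using a zero learning rate, then it can act as memory. Suppose that $w_{t-1}$ is a partial average and $w_t=w$. Three further rounds can restore $w_{t-1}$, mix in a gradient step taken at $w$, and restore $w$. This implements gradient descent with $\tau=3$. Our model excludes it by using a common learning rate, as the convergence theorem of Liu et al. does, and by ending every local training with a step, as their algorithm does.

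We do not treat a merge before the first local step, several merges, or local learning rates that decay during a run. We also count rounds rather than wall-clock time, and our algorithms wait for the devices that they select.

## 6 Conclusion

We determined the optimal polynomial rates of asynchronous model mixing with one mid-training merge, for strongly convex heterogeneous losses, exact gradients and a common learning rate. When the deficit is positive and $T$ is large, learned weights and time slots improve the worst case by at most a constant factor over a static rule. The exponent is set by the deficit, and the merge changes it only when the deficit is one.

## Appendix

### A.1 Details of the Hard Instance

By rescaling $w$ and $D$, we may take $\zeta=1$. Write $w=(x,y)\in\mathbb R^m\times\mathbb R$, and let $\mathbf 1_S$ be the indicator vector of a set $S$ of devices. Put $b_i=\frac1m\mathbf 1-\mathbf 1_{\{i\}}$. Then
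$$\sum_ib_i=0,\qquad\tfrac34\le\|b_i\|\le1,\qquad\langle\mathbf 1_S,b_i\rangle=\frac{|S|}m-1[i\in S].\tag{3}$$
Let $\theta=\min\{1,\nu^{-1/2}\}$ in the standard case and $\theta=1$ in the critical case. With the convex cone $\mathcal K=\{(x,y):\|x\|\le\theta y\}$, define
$$F_i(w)=\frac\mu2\|w\|^2+\frac L4\operatorname{dist}(w,\mathcal K)^2+\langle b_i,x\rangle,\qquad w_0=(0,D).$$
The function $\frac12\operatorname{dist}(\cdot,\mathcal K)^2$ is convex and has a 1-Lipschitz gradient. Hence Assumptions 1–3 hold, and $w^*=0$.

That gradient equals $0$ on $\mathcal K$ and equals $w$ where $\theta\|x\|\le-y$. Elsewhere it equals
$$\frac{\|x\|-\theta y}{1+\theta^2}\Big(\frac x{\|x\|},-\theta\Big).$$
Put $\Lambda=L/(2+2\theta^2)$, so that $\Lambda\ge L/4\ge\Lambda\theta^2$. In all three regions,
$$\nabla_xF_i(w)=\lambda(w)x+b_i,\qquad-\partial_yF_i(w)\ge-\mu y+\Lambda\theta\max\{0,\|x\|-\theta y\},\tag{4}$$
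for a scalar $\lambda(w)\in[0,L]$.

### A.2 Influence of a Local Step

Fix a run and a convex combination $\hat w=(\hat x,\hat y)$. For a small absolute constant $\epsilon\le1/960$, to be fixed in Lemma 3, put
$$\gamma=\frac1{\mu T},\qquad\delta=\epsilon\sqrt k\,\gamma,\qquad\omega=\begin{cases}1/2&\text{in the standard case},\\L\delta&\text{in the critical case}.\end{cases}$$
Since $T\ge\kappa m$, we have $L\gamma\le1/m$. In particular, $\omega\le1/2$.

For a local step $e$, let $i(e)$ be its device, $(x_e,y_e)$ its input, and $\lambda_e$ the value of $\lambda$ at that input. Define
$$\chi_e=1[\|x_e\|>\delta],\qquad z_e=\chi_e\|x_e\|,\qquad\mu_e=\mu+\Lambda\theta^2\chi_e.$$
Then $\|x_e\|\le\delta+z_e$ and $\eta\mu_e\le1/2$. By (4), the output $(x_e^+,y_e^+)$ of the step satisfies
$$x_e^+=(1-\eta\lambda_e)x_e-\eta b_{i(e)},\qquad y_e^+\ge(1-\eta\mu_e)y_e+\eta\Lambda\theta z_e.\tag{5}$$

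Every global or local model other than $w_0$ is either a convex combination of two earlier models or the output of a step. We define a random walk backward through these models, starting at $\hat w$.

- At a convex combination, the walk moves to each constituent with probability equal to its weight.
- At the output of a step $e$, the walk *meets* $e$. It is then killed with probability $\eta\mu_e$, and otherwise moves to the input of $e$.
- At $w_0$, the walk stops.

Let $\rho$ be the probability of reaching $w_0$. Define the *influence* $q_e$ of a step and two totals by
$$q_e=\eta\Pr(\text{the walk meets }e),\qquad Q=\sum_eq_e,\qquad Z=\sum_eq_ez_e.$$

**Lemma 1.** We have $\hat y\ge\rho D+\Lambda\theta Z$ and $\rho+\mu Q+\Lambda\theta^2\sum_eq_e\chi_e=1$.

*Proof.* For the first claim, unroll the inequality in (5) through the run; all coefficients are nonnegative. The second claim says that the walk either reaches $w_0$ or is killed. ∎

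Next, we let the walk carry a *test vector* $\phi\in\mathbb R^m$, initially zero. The walk may change $\phi$ at any model, using its past and independent randomness. The *cost* of a change at the model $(x,y)$ is $\langle\phi^{\rm old}-\phi^{\rm new},x\rangle$.

**Lemma 2.** If $\|\phi\|\le r$ always, then
$$\mathbb E\sum_{e\text{ met}}\eta\langle\phi,b_{i(e)}\rangle\le\mathbb E[\text{total cost}]+Lr(\delta Q+Z).$$

*Proof.* Follow $\langle\phi,x\rangle$ along the walk, with $x=0$ after killing. This quantity starts and ends at zero. Its conditional expected increment is zero at a convex combination, and a change of $\phi$ decreases it by the cost. At a step $e$, its conditional expected increment is, by (5),
$$\langle\phi,(1-\eta\mu_e)x_e-x_e^+\rangle=\eta\langle\phi,b_{i(e)}\rangle+\eta(\lambda_e-\mu_e)\langle\phi,x_e\rangle.$$
The walk has bounded length, so the expected increments sum to zero. Finally, $|\lambda_e-\mu_e|\le L$ and $\|x_e\|\le\delta+z_e$. ∎

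### A.3 Lower Bound Analysis

**Lemma 3.** For a sufficiently small absolute constant $\epsilon$, the inequality $\mu Q\ge1/3$ implies
$$Z\ge c\,\frac{\omega k\delta}{m\mu}.$$

*Proof.* The hypothesis says that $\gamma T\le3Q$. Put $n=\lfloor(m-1)/2\rfloor\ge m/4$. We apply Lemma 2 with $\phi=\mathbf 1_S$, where $S$ consists of devices that the walk is unlikely to meet soon. By (3), the left side is then large. We change $S$ only $O(T/m)$ times, at models where $Z$ controls the cost.

**Case A: $\eta\le m\gamma/120$.** Put $p=120\eta/(m\gamma)\le1$. The walk keeps an integer $u$, initially $T$. A step met in round $t$ is *late* if $t<u$.

After surviving a late step of round $t$, the walk changes $\phi$ at the input of that step with probability $p$. The new set $S$ consists of $m-n$ devices that do not upload in rounds $t-n+1,\dots,t$. The walk also sets $u=t-n+1$.

Successive changes are at least $n$ rounds apart, so there are at most $T/n+1\le5T/m$ of them. Each late step leads to a change with conditional probability at least $p/2$. Therefore
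$$\eta\,\mathbb E[\text{number of late steps}]\le\frac{10\eta T}{pm}=\frac{\gamma T}{12}\le\frac Q4.$$
By (3), every step met has $\langle\phi,b_{i(e)}\rangle\ge\frac12-1[e\text{ is late}]$. A change at the input of $e$ costs at most $\sqrt m(\delta+z_e)$ and has probability at most $pq_e/\eta$. Lemma 2 gives
$$\frac Q4\le\sqrt m\Big(\frac{5\delta T}m+\frac{120Z}{m\gamma}+L\delta Q+LZ\Big)\le16\epsilon Q+\frac{121Z}{\sqrt m\,\gamma}.$$
Thus $Z\ge c\sqrt m\,\gamma Q$, which implies the claim.

**Case B: $\eta>m\gamma/120$.** Here $\delta\le\eta/8$. Put
$$s=\max\{1,\lfloor k/2\rfloor\},\qquad M=s\gamma/288.$$
Then $k/3\le s\le(m-1)/2$ and $M\le\eta$.

Let $x^{(v)}$ be the $x$-part of $w_v$. Let $\bar q_t$ be the influence of the last step of round $t$. No other step of that round has larger influence. Let $Z_t$ be the contribution of the steps of round $t$ to $Z$.

*Step 1: consecutive local steps have little influence.* Call a step $e$ *repeated* if it follows another step $e'$ of the same round with no merge in between. By (3) and (5), $\|x_e\|+\|x_{e'}\|\ge3\eta/4$, so $z_e+z_{e'}\ge\eta/2$. Also $q_{e'}\ge q_e/2$. Hence the total influence $R$ of the repeated steps satisfies
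$$R\le\frac2\eta\sum_{e\text{ repeated}}(q_ez_e+2q_{e'}z_{e'})\le\frac{6Z}\eta.\tag{6}$$
Each round has at most two steps that are not repeated.

*Step 2: regular rounds control a global version.* If round $t$ merges between the steps $e'$ and $e$, then (5) gives
$$\beta_tx^{(g_t)}=x_e-(1-\beta_t)(1-\eta\lambda_{e'})x_{e'}+(1-\beta_t)\eta b_{i_t},\tag{7}$$
and $q_{e'}\ge(1-\beta_t)q_e/2$. We call round $t$ *regular*, with *reference version* $v(t)$, in the following cases.

- (R1) $K_t=1$. Set $v(t)=o_t$.
- (R2) A merge directly precedes the last step, and $1-\beta_t\le\omega$. Set $v(t)=g_t$.
- (R3) $K_t=2$, and there is a merge with $1-\beta_t>\omega$. Set $v(t)=o_t$.

In any other round, either the last step is repeated, or the step before it is repeated and has influence at least $\omega\bar q_t/2$. By (6),
$$\sum_{t\text{ not regular}}\bar q_t\le\frac{12Z}{\omega\eta}.\tag{8}$$

Every regular round with $\bar q_t>0$ has a decomposition
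$$x^{(v(t))}=\xi_t+\sigma_tb_{i_t},\qquad\sigma_t\ge0,\qquad\|\xi_t\|\le6\delta+\frac{2Z_t}{\omega\bar q_t},\tag{9}$$
with $\sigma_t=0$ if $k=1$. We check this by cases.

In (R1) and (R3), $w_{v(t)}$ is the input of a step of influence at least $\omega\bar q_t/2$, and we take $\sigma_t=0$. In (R2), we divide (7) by $\beta_t\ge1/2$. The first two terms then have total norm at most $4\delta+4Z_t/\bar q_t$, and the third is a nonnegative multiple of $b_{i_t}$. If (R2) occurs with $k=1$, we are in the critical case. The third term then has norm at most $2\omega\eta\le2\delta$, and we include it in $\xi_t$.

*Step 3: a random partition of the rounds.* Mark each regular round with probability $p_t=\min\{1,\bar q_t/M\}$, independently of the other rounds and of the walk. A version is *marked* if it is the reference version of a marked round.

Set $v_0=0$. Let $v_{j+1}$ be the largest marked version in $(v_j,v_j+n]$ if there is one, and otherwise the smallest marked version above $v_j$. Stop at $v_J$ when no larger marked version exists, and put $v_{J+1}=T$. We call $v_1,\dots,v_J$ the *boundaries*. Since $v_{j+2}>v_j+n$ whenever $j+2\le J$,
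$$J+1\le2T/n+2\le9T/m.$$

*Cell* $j$ consists of the rounds $v_j\le t<v_{j+1}$. It is *long* if it has more than $n$ rounds, and *short* otherwise. For a long cell, the open interval $(v_j,v_{j+1})$ contains a multiple of $n$ and no marked version. A regular round is *stranded* if its reference version lies in such an interval.

To bound the stranded rounds, fix a multiple $u$ of $n$ in $(0,T)$. List the regular rounds with $v(t)\ge u$ as $t_1,t_2,\dots$, in nondecreasing order of $v(t)$. If $u$ and $v(t_l)$ lie in the same unmarked interval, then $t_1,\dots,t_l$ are all unmarked. So the expected sum of $\bar q_{t_l}$ over such rounds is at most
$$\sum_l\bar q_{t_l}\prod_{l'\le l}(1-p_{t_{l'}})\le M\sum_lp_{t_l}\prod_{l'<l}(1-p_{t_{l'}})\le M.$$
Here we used that terms with $p_{t_l}=1$ vanish on the left. The same bound holds for the rounds with $v(t)<u$, and there are at most $4T/m$ choices of $u$.

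Call a round *bad* if it is stranded or not regular, and let $B=\sum_{t\text{ bad}}\bar q_t$. Together with (8), we obtain
$$\mathbb EB\le\frac{8MT}m+\frac{12Z}{\omega\eta}\le\frac{sQ}{12m}+\frac{12Z}{\omega\eta}.\tag{10}$$

*Step 4: the test vector.* Give each cell a *pool* $P_j$ of devices. For a short cell, the pool consists of the devices that do not upload in the cell. For a long cell, it is the complement of $A(v_j)$. By (1) and the choice of $n$, we have $|P_j|\ge s+1$, except possibly when $k=1$ and the cell is long. In that case $|P_j|\ge s$.

Assign each version $v\ge1$ to the cell of round $v-1$. The walk sets $\phi$ for the first time at the input of the first step that it meets. It takes $\phi=\mathbf 1_S$ for a set $S\subseteq P_j$ of size $s$, where $j$ is the cell of that step's round. Afterward, whenever it arrives at a version $v\ge1$ of an earlier cell $j$, it picks a new set $S\subseteq P_j$ of size $s$. There are three types of such arrivals.

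1. The version $v$ is the boundary $v_{j+1}$. Fix a marked round $t$ with $v(t)=v$, and exclude $i_t$ from $S$ if possible.
2. The version $v$ is not a boundary, and the walk reaches it as the input of the first step of a round.
3. The version $v$ is not a boundary, and the walk reaches it from the merged model of a round $t$, so $v=g_t$. Exclude $i_t$ from $S$ if possible.

These types are exhaustive, since a direct move from $w_{v+1}$ to $w_v$ changes the cell only at a boundary. Ties in the choice of $S$ are broken by a fixed rule.

Suppose the walk meets a step of round $t$ in cell $j$ with $i_t\in S$. Then the cell is long and $i_t\notin A(v_j)$. Hence $v_j<o_t\le t<v_{j+1}$, so the round is bad. The steps of bad rounds have total influence at most $2B+R$. By (3),
$$\mathbb E\sum_{e\text{ met}}\eta\langle\phi,b_{i(e)}\rangle\ge\frac sm(Q-\eta)-2\,\mathbb EB-R.\tag{11}$$
The term $-\eta$ accounts for the first step met, where $\phi=0$.

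*Step 5: the cost.* Every change has $\|\phi^{\rm old}-\phi^{\rm new}\|\le2\sqrt s$. For every change after the first, (3) gives
$$\langle\phi^{\rm old}-\phi^{\rm new},b_i\rangle\le1[i\in S^{\rm new}].\tag{12}$$

The first change and the changes of type 2 occur at inputs of steps that the walk has met. There are at most $9T/m$ of them, so their expected cost is at most $C\sqrt s(\delta T/m+Z/\eta)$.

For type 1, either $i_t$ is excluded, or $k=1$ and $\sigma_t=0$. By (9) and (12), the cost is at most $2\sqrt s\|\xi_t\|$. Each boundary is visited at most once, and round $t$ is marked with probability at most $\bar q_t/M$. The expected total is therefore at most $C\sqrt s(\delta T/m+Z/(\omega M))$.

For type 3, condition on the marks and on the walk up to a merged model from which a move to $w_{g_t}$ would cause such a change. That move has probability $\beta_t$. By (7) and (12), the conditional expected cost is at most
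$$2\sqrt s\,\big(2\delta+z_e+(1-\beta_t)z_{e'}\big)+\eta\,1[i_t\in S^{\rm new}].$$
We sum the three kinds of terms separately.

- Since $o_t\le g_t$, the walk then leaves its current cell or ends, whichever branch it takes. So this situation arises at most $9T/m$ times, which bounds the $\delta$-terms.
- The merged model is reached with probability at most $q_e/\eta$, and $1-\beta_t$ times this probability equals $q_{e'}/\eta$. So the $z$-terms contribute at most $2\sqrt sZ/\eta$.
- If $i_t\in S^{\rm new}$, then the new cell $j$ is long and $i_t\notin A(v_j)$. Since $t\ge g_t>v_j$, this gives $v_j<o_t\le g_t<v_{j+1}$, so round $t$ is bad. These terms contribute at most $\mathbb EB$.

*Step 6: conclusion.* Lemma 2, (11) and Step 5 give
$$\frac sm(Q-\eta)\le3\,\mathbb EB+R+C\sqrt s\Big(\frac{\delta T}m+\frac Z\eta+\frac Z{\omega M}\Big)+L\sqrt s(\delta Q+Z),$$
where $C$ does not depend on $\epsilon$.

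Because $\kappa\ge12$, we have $\eta\le1/(12\mu)\le Q/4$. Because $k\le3s$, $\gamma T\le3Q$ and $L\gamma\le1/m$, the two terms containing $\delta$ explicitly sum to at most $C\epsilon sQ/m$. We fix $\epsilon$ so that this is at most $sQ/(4m)$. Substituting (6) and (10), and using $L\le1/\eta\le1/M$, we obtain
$$\frac{sQ}{4m}\le\frac{C\sqrt s\,Z}{\omega M}.$$
Hence $Z\ge c\,\omega s^{3/2}\gamma Q/m$, which implies the claim. ∎

*Proof of Theorem 1.* One of the three terms in the identity of Lemma 1 is at least $1/3$.

- If $\rho\ge1/3$, then $\hat y\ge D/3$.
- If $\Lambda\theta^2\sum_eq_e\chi_e\ge1/3$, then $\hat y\ge\Lambda\theta\delta\sum_eq_e\chi_e\ge\delta/(3\theta)$.
- If $\mu Q\ge1/3$, then Lemma 3 and $\Lambda\ge L/4$ give $\hat y\ge c\,\omega\nu\theta\delta$.

In the standard case, $\omega=1/2$ and $\nu\theta=\min\{\nu,\sqrt\nu\}\le1/\theta$. Thus $\hat y\ge c\min\{D,\ \delta\min\{\nu,\sqrt\nu\}\}$.

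In the critical case, $\theta=1$ and $\omega\nu=\epsilon\kappa^2/(mT)\le1$. Thus $\hat y\ge c\min\{D,\ \kappa^2/(\mu mT^2)\}$.

Since $\|\hat w-w^*\|\ge\hat y$, squaring and restoring $\zeta$ proves the theorem. ∎

### A.4 Convergence Analysis

We first solve the recursion that both algorithms satisfy.

**Lemma 4.** Let $p\in\{2,4\}$ and $H\ge0$, and let $h_j$ be given by (2). If nonnegative numbers satisfy $r_{j+1}\le(1-\mu h_j/2)r_j+Hh_j^{p+1}$, then
$$r_N\le e^{-T/(64\kappa m)}r_0+\frac{4H}\mu\Big(\frac{96m}{\mu T}\Big)^p.$$

*Proof.* By (2), $(h_{j+1}/h_j)^p\ge(1+\mu h_j/16)^{-4}\ge1-\mu h_j/4$. Induction then gives
$$r_j\le r_0\prod_{l<j}(1-\mu h_l/2)+4Hh_j^p/\mu.$$
At least $N/2\ge T/(4m)$ epochs use $h=1/(8L)$. Also $h_N\le16/(\mu\lfloor N/2\rfloor)\le96m/(\mu T)$. ∎

*Proof of Theorem 2.* Consider an epoch from $w$ to $w^+$. Write $f=F(w)-F(w^*)$ and $d=\|w-w^*\|$, and number the devices in their order in the epoch.

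In the initial batch, the reciprocal of the weight increases by one with each upload. So after $l$ uploads of this batch, each of them has a coefficient equal to the $l$-th weight. In particular, the model at the end of the batch does not depend on the order of arrival.

*Algorithm 1.* Device $l$ evaluates its gradient at the point $p_l$, where $p_l=w$ for $l\le m-k$ and
$$p_l=w-\frac hm\sum_{j<l}\nabla F_j(p_j)\qquad\text{for }l>m-k.$$
Moreover, $w^+=w-hG$ with $G=\frac1m\sum_l\nabla F_l(p_l)$.

Let $V=\sum_l\|p_l-w\|^2$. At most $k$ terms are nonzero, so every partial sum of the vectors $\nabla F_l(p_l)-\nabla F_l(w)$ has norm at most $L\sqrt{kV}$. For $l>m-k$,
$$\sum_{j<l}\nabla F_j(w)=(l-1)\nabla F(w)-\sum_{j\ge l}\big(\nabla F_j(w)-\nabla F(w)\big).$$
The last sum has at most $k$ centered terms sampled without replacement, so its second moment is at most $k\zeta^2$. Using $\|\nabla F(w)\|^2\le2Lf$, we get
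$$\mathbb EV\le\frac{3kh^2}{m^2}\big(2m^2Lf+k\zeta^2+L^2k\,\mathbb EV\big).$$
Since $hL\le1/8$, this implies
$$\mathbb EV\le7kh^2Lf+4k^2h^2\zeta^2/m^2.\tag{13}$$

We bound $\langle G,w-w^*\rangle$ in two ways. First, convexity and smoothness give
$$\langle\nabla F_l(p_l),w-w^*\rangle\ge F_l(w)-F_l(w^*)-\tfrac L2\|p_l-w\|^2,$$
so $\langle G,w-w^*\rangle\ge f-LV/(2m)$. Second, strong convexity gives
$$\langle G,w-w^*\rangle\ge f+\frac\mu2d^2-\frac{L\sqrt{kV}}md\ge f-\frac{L\nu V}{2m}.$$

We also have $\|G\|^2\le4Lf+2L^2kV/m^2$ and $k/m\le\min\{1,\nu\}$. Expanding the square gives
$$\|w^+-w^*\|^2\le d^2-\frac32hf+\frac{5hL}{4m}\min\{1,\nu\}\,V.$$
By (13) and $f\ge\mu d^2/2$,
$$\mathbb E\|w^+-w^*\|^2\le\Big(1-\frac{\mu h}2\Big)d^2+\frac{5Lk^2\zeta^2\min\{1,\nu\}}{m^3}\,h^3.$$
Lemma 4 with $p=2$ proves the theorem in the standard case and for $k=0$.

*Algorithm 2.* Define
$$\Phi(u)=(1-a)u_{m-1}+a\big(u-\nabla F_m(u)/L\big).$$
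A gradient step of size $1/L$ is nonexpansive, so $\Phi$ is $a$-Lipschitz. By the choice of weights, $\Phi(w)=\bar w$, where $\bar w=w-h\nabla F(w)$. The merged model of the last device is $\Phi(u_1)$, and $w^+=\Phi(\Phi(u_1))$. Therefore
$$\|w^+-\bar w\|\le a\|\Phi(u_1)-w\|\le a\|\bar w-w\|+a^2\|u_1-w\|.$$
The first weight is at most $2a$, so $\|u_1-w\|\le\frac{2h}m(\|\nabla F(w)\|+\zeta)$. As $a\le1/24$,
$$\|w^+-\bar w\|\le\frac h8\|\nabla F(w)\|+\frac{2L^2h^3\zeta}{m^3}.$$
Smoothness, $h\le1/L$ and $\|\nabla F(w)\|^2\ge2\mu f$ now give
$$F(w^+)-F(w^*)\le f-\frac h2\|\nabla F(w)\|^2+\frac{\|w^+-\bar w\|^2}{2h}\le\Big(1-\frac{\mu h}2\Big)f+\frac{4L^4\zeta^2}{m^6}\,h^5.$$
Apply Lemma 4 with $p=4$ and $r_0\le LD^2/2$. Since $\|w_T-w^*\|^2\le2r_N/\mu$, the critical case follows. ∎
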